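\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newenvironment{proofoutline}{\proof[Proof outline]}{\endproof}

\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\PP}{\mathfrak{P}}
\newcommand{\indi}{\mathbf{1}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Cal}{cal}
\DeclareMathOperator{\sgn}{sgn}

\title{Exact Minimax Rates for Binary Classification\\ with Bounded Abstention Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study binary classifiers that may abstain on at most a fraction $\delta$ of the inputs and are learned from $n$ labelled and $m$ unlabelled samples. \citet{sgj19a} bounded the excess risk of a plug-in rule under H\"older smoothness and a margin assumption. Their bound needs an input density bounded from below and no probability mass at the optimal threshold. We remove both requirements and determine the minimax excess risk up to constants, jointly in $n$, $m$, the confidence level, and the mass $\pi$ allowed at the threshold. With smoothness $\beta$, margin exponent $\rho$, dimension $D$ and a density bounded from below, the nonparametric term is $(\ell_n/n)^{\beta(1+\rho)/(2\beta+D)}$, where $\ell_n=\log(e+\pi n^{\rho\beta/(2\beta+D)})$. Thus mass at the threshold, which is harmless in ordinary classification, has an unavoidable logarithmic price. At the confidence level of the earlier theorem, one classifier attains this rate without knowing any parameter of the distribution. We also find the exact rate for arbitrary marginals, and the exact rate when the constraint need only hold in expectation.
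\end{abstract}

\section{Introduction}

An abstaining classifier may decline to label an input and pass it on, for instance to a human expert. If the expert can handle only a fraction $\delta$ of the inputs, the goal is to make as few errors as possible within that budget. The optimal rule abstains where the regression function $\eta$ is closest to $1/2$, and its threshold is a quantile of an unknown distribution. The budget couples the decisions at different inputs, since an abstention wasted in one region is unavailable in another. This paper determines the statistical cost of that coupling.

\paragraph{Prior Work.}
The optimal rule goes back to \citet{chow57}. \citet{dh15} analyzed semi-supervised plug-in rules under continuity assumptions. The closest work is that of \citet{sgj19a}. Their Theorem~2 concerns a $\beta$-H\"older regression function on $[0,1]^D$ with $\beta\le1$, a density bounded from below, and a margin assumption with exponent $\rho$ and no mass at the threshold. It gives an adaptive classifier which, with probability at least $1-1/m-2/n$, respects the budget and has excess risk of order at most
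\begin{equation}\label{eq:old}
(\log n/n)^{\beta(1+\rho)/(2\beta+D)}+\sqrt{\log m/m}.
\end{equation}
(This is the sharper form that results from their appendix.) The accompanying lower bound, proved in \citet{sgj19b}, has order $n^{-\beta(1+\rho)/(2\beta+D)}$. It is stated for the larger class with no density assumption, and it involves neither $m$ nor the confidence level.

For unconstrained classification, \citet{at07} obtained the exponent $\beta(1+\rho)/(2\beta+D)$ with a lower bound on the density, and $\beta(1+\rho)/(2\beta+D+\rho\beta)$ without one. Their margin assumption allows any amount of mass at the threshold. For set-valued classification with a size constraint and no such mass, \citet{cdh21} obtained the rate $n^{-\beta(1+\rho)/(2\beta+D)}+(n+m)^{-1/2}$ up to a logarithm. In fair classification, \citet{zcd24} allow mass at the threshold, but they use a Lagrangian loss and enforce the constraint asymptotically. \citet{kdh26} give distribution-free rates for a different problem, that of minimizing abstention under class-conditional error constraints.

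\paragraph{Contributions.}
\textbf{1)} We determine the minimax excess risk up to constants, for every bound $\pi\in[0,1]$ on the mass at the threshold and every failure probability between $e^{-n}$ and $1/8$, both with and without a density assumption (Theorems~\ref{thm:upper} and~\ref{thm:lower}).
\textbf{2)} We construct a classifier that knows only $\delta$ and the confidence level. At the confidence level of \eqref{eq:old} and under its density assumption, this classifier is minimax optimal for all values of the parameters, including $\pi$ (Theorem~\ref{thm:adaptive}).
\textbf{3)} If the budget need only hold in expectation and the density is bounded on both sides, we show that the term $(n+m)^{-1/2}$ is replaced by exactly $(n+m)^{-(1+\beta)/2}$ (Theorem~\ref{thm:average}).
No detectability assumption is used.

\section{Problem Setup}

Let $\X=[0,1]^D$, $Y\in\{-1,1\}$ and $\eta(x)=P(Y=1\mid X=x)$. To represent randomization, we attach to every input, in the training data as well, an independent uniform variable $U\in[0,1]$ and write $W=(X,U)$. A classifier is a measurable map $g:\X\times[0,1]\to\{-1,1,\Delta\}$, where $\Delta$ means abstention. Fix $\delta\in(0,1)$ and set
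\[
R(g)=P\big(g(W)=-Y\big),\qquad A(g)=P\big(g(W)=\Delta\big),\qquad R^*=\inf\{R(g):A(g)\le\delta\}.
\]
The learner receives $n\ge4$ labelled and $m\ge0$ unlabelled samples, all independent. An algorithm is \emph{$(\varphi,\epsilon)$-accurate} on a class $\PP$ if, for every distribution in $\PP$, with probability at least $1-\epsilon$ its output satisfies both $A(\hat g)\le\delta$ and $R(\hat g)-R^*\le\varphi$. Throughout, $e^{-n}\le\epsilon\le1/8$.

Put $s=|\eta-1/2|$. Define $\gamma_v=\inf\{t\ge0:P(s\le t)>v\}$ for $0\le v<1$, and $\gamma_1=1/2$. Then
\begin{equation}\label{eq:quantile}
P(s<\gamma_v)\le v\le P(s\le\gamma_v).
\end{equation}
We write $\gamma=\gamma_\delta$ for the optimal threshold and $d=|s-\gamma|$. Thus $d(x)$ is the distance from $\eta(x)$ to the nearer of the two levels $1/2\pm\gamma$.

\paragraph{Assumptions.}
\begin{enumerate}
\item[(A.1)] For constants $C_0>0$, $\rho\ge0$ and $\pi\in[0,1]$, we have $P(d=0)\le\pi$ and
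\[
P\big(0<|\eta-\tfrac12-\gamma|\le t\ \text{ or }\ 0<|\eta-\tfrac12+\gamma|\le t\big)\le C_0t^\rho\qquad\text{for all }t>0.
\]
\item[(A.2)] For constants $L>0$ and $0<\beta\le1$, we have $|\eta(x)-\eta(x')|\le L\|x-x'\|^\beta$ on $\X$.
\item[(A.3)] $P_X$ has a Lebesgue density that is at least $\mu_{\min}>0$ on $\X$.
\item[(A.4)] $P_X$ has a Lebesgue density that is at most $\mu_{\max}<\infty$.
\end{enumerate}
Let $\PP_0$ be the class defined by (A.1)--(A.2), $\PP_1$ the class defined by (A.1)--(A.3), and $\PP_2$ the class defined by (A.1)--(A.4). Up to a factor $2$ in $C_0$, the setting of \eqref{eq:old} is $\PP_1$ with $\pi=0$. For $\PP_1$ and $\PP_2$ we always assume $\rho\beta\le1$, because otherwise they contain only constant regression functions (Lemma~\ref{lem:geometry}). For $\PP_0$, the exponent $\rho$ is unrestricted.

The letters $c,C$ denote positive constants that may change from line to line. They may depend on $\delta,D,L,\beta,C_0,\rho,\mu_{\min},\mu_{\max}$, but never on $n$, $m$, $\epsilon$ or $\pi$. Define
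\[
\ell_n=\log\Big(e+\pi\,n^{\frac{\rho\beta}{2\beta+D}}\Big),\qquad
t_n=\begin{cases}n^{-\beta/(2\beta+D+\rho\beta)}&\text{for }\PP_0,\\[2pt](\ell_n/n)^{\beta/(2\beta+D)}&\text{for }\PP_1,\PP_2,\end{cases}
\]
and note that $n^{-\beta}\le t_n\le1$. We will show that the minimax rate is
\begin{equation}\label{eq:rate}
\Phi=t_n^{1+\rho}+\left(\frac{\log(1/\epsilon)}{n}\right)^{\frac{1+\rho}{2+\rho}}+\sqrt{\frac{\log(1/\epsilon)}{n+m}}.
\end{equation}

\section{Comparison with the Bayes Optimal Classifier}\label{sec:bayes}

For a measurable $f:\X\to[0,1]$, put $s_f=|f-1/2|$ and
\[
T_f(x,u)=P\big(s_f(X)<s_f(x)\big)+u\,P\big(s_f(X)=s_f(x)\big).
\]
This is the randomized distributional transform, so $T_f(W)$ is uniform on $[0,1]$. Let $g_{f,v}$ abstain where $T_f\le v$. Elsewhere it predicts $1$ if $f\ge1/2$ and $-1$ otherwise. Then $A(g_{f,v})=v$, and $g_{f,v}$ and $g_{f,v'}$ differ on a set of probability $|v-v'|$.

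We recall the Lagrangian description of the optimum \citep{chow57,sgj19a}. At the point $x$, give the actions $1,-1,\Delta$ the costs $1-\eta(x)$, $\eta(x)$, $1/2-\gamma$. The \emph{regret} $r(x,y)$ is the cost of action $y$ minus the smallest of these costs. Put $\Ex(g)=\E\,r(X,g(W))$. By \eqref{eq:quantile}, the classifier $g^*=g_{\eta,\delta}$ has $\Ex(g^*)=0$. Hence
\begin{equation}\label{eq:lagrange}
R(g)-R(g^*)=\Ex(g)+(1/2-\gamma)\big(\delta-A(g)\big),
\end{equation}
and so $R(g^*)=R^*$.

Where $d>0$, the best action is unique and the other two have regret at least $d$. Where $d=0$, both $\Delta$ and the more likely label have regret $0$. The remaining label has regret $2\gamma$, which is the distance from $\eta(x)$ to the other level. Therefore (A.1) and Markov's inequality give, for every $g$ and $t>0$,
\begin{equation}\label{eq:margin}
P\big(r(X,g(W))>0\big)\le C_0t^\rho+\Ex(g)/t,\qquad P(g\ne g^*)\le\pi+C_0t^\rho+\Ex(g)/t.
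\end{equation}

Our first result bounds the regret of a plug-in rule through the quantity
\[
\Psi_\tau(f)=\int\big(|f-\eta|-\tau-d/8\big)_+\,dP_X .
\]
It requires neither uniform accuracy of $f$ nor an accurate estimate of $\gamma$.

\begin{proposition}\label{prop:compare}
Under (A.1), for every $f$, every $v\in[0,1]$ and every $\tau>0$,
\[
\Ex(g_{f,v})\le4\Psi_\tau(f)+C_0(16\tau)^{1+\rho}+|v-\delta|\,\big(8\tau+3|\gamma_v-\gamma|\big).
\]
\end{proposition}

\begin{proofoutline}
When $\pi>0$ there can be many optimal classifiers. We compare $g_{f,v}$ with one that agrees with it on as much of $\{d=0\}$ as the budget permits. The details are in Appendix~\ref{app:compare}.
\end{proofoutline}

\section{Plug-in Classifier with Rank Calibration}\label{sec:plugin}

Put $n_1=\lfloor n/4\rfloor$, $N=n_1+\lfloor m/2\rfloor$ and $\kappa=\log(25/\epsilon)$. Split the data into four independent parts: labelled samples $S_1,S_2$ of size $n_1$, and samples $\mathcal C_1,\mathcal C_2$ of $N$ inputs each, whose labels, if any, are ignored.

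\paragraph{Step 1: Fitting histograms.}
Let $\K=\{1,2,4,\dots\}\cap[1,n]$. For $k\in\K$, partition $\X$ into $k^D$ cubes of side $1/k$. On each cube, let $f_k$ be the fraction of labels equal to $1$ among the points of $S_1$ in that cube, or $1/2$ if there are none. Let $k_*$ be the largest element of $\K$ not exceeding $t_n^{-1/\beta}$.

\begin{proposition}\label{prop:hist}
On each of the three classes there is a constant $C_1\ge1$ such that, for all $\tau\ge C_1t_n$,
\[
\log\E\exp\big(n_1\tau\,\Psi_\tau(f_{k_*})/2\big)\le Cn_1\tau^{2+\rho}.
\]
\end{proposition}

The proof is in Appendix~\ref{app:hist}.

\paragraph{Step 2: Calibrating the abstaining region.}
Given $f$, order the points $(x,u)$ lexicographically by $(s_f(x),u)$. For a sample $\mathcal C$ of size $N$, let $\Cal(f,\mathcal C,i)$ abstain on all points up to and including the $i$-th smallest point of $\mathcal C$, and predict by the sign of $f-1/2$ elsewhere. It never abstains if $i=0$ and always abstains if $i=N+1$. Order statistics are used in this way for tolerance limits \citep{wilks41}, conformal prediction \citep{vgs05} and Neyman--Pearson classification \citep{tfl18}.

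The function $T_f$ is nondecreasing in this order and $T_f(W)$ is uniform. So, if $f$ is independent of $\mathcal C$, then up to a null set
\begin{equation}\label{eq:cal}
\Cal(f,\mathcal C,i)=g_{f,V},
\end{equation}
where, given $f$, the variable $V$ is the $i$-th order statistic of $N$ independent uniforms. Here $V=0$ if $i=0$ and $V=1$ if $i=N+1$. We use the rank $i_*=\max\{0,\lceil N\delta-\sqrt{2N\delta\kappa}\,\rceil\}$.

\begin{theorem}\label{thm:upper}
On each of $\PP_0$, $\PP_1$ and $\PP_2$, the classifier $\Cal(f_{k_*},\mathcal C_2,i_*)$ is $(C\Phi,\epsilon)$-accurate.
\end{theorem}

The proof is in Appendix~\ref{app:upper}.

\paragraph{Step 3: Choosing the estimator from the data.}
The grid $k_*$ depends on $\beta$, $\rho$ and $\pi$. Hold-out selection is known to adapt to the margin \citep{massart07}, but here it is too noisy when $\pi$ is large, because two good classifiers can disagree on much of $\{d=0\}$. We therefore pair it with a fallback estimator, built by intersecting confidence intervals as in the version of Lepski's method due to \citet{gn97}.

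Let $\Lambda=\kappa+D\log(4n)$, and let $n_k(x)$ be the number of points of $S_1$ in the cube of grid $k$ that contains $x$. With $1/0=\infty$, put
\[
e_k(x)=\sqrt{\Lambda/\min\{n_k(x),\,n_1k^{-D}\}},\qquad I_k(x)=[0,1]\cap\big[f_k(x)-2e_k(x),\,f_k(x)+2e_k(x)\big].
\]
The fallback $f_0(x)$ is the midpoint of $\bigcap_{k'\in\K,\,k'\ge k}I_{k'}(x)$, for the smallest $k\in\K$ that makes this set nonempty.

For $k\in\K_0=\K\cup\{0\}$, let $\tilde g_k=\Cal(f_k,\mathcal C_1,\lceil N\delta\rceil)$. Let $\hat R$ be the empirical risk on $S_2$, and let $\hat q_k$ be the fraction of $S_2$ on which $\tilde g_k\ne\tilde g_0$. Put $\alpha=(\kappa+\log|\K_0|)/n_1$. Choose $\hat k\in\K$ to minimize $\hat R(\tilde g_k)$, and set
\[
\hat f=\begin{cases}f_{\hat k}&\text{if }\hat R(\tilde g_0)-\hat R(\tilde g_{\hat k})>30\sqrt{\hat q_{\hat k}\,\alpha},\\ f_0&\text{otherwise,}\end{cases}
\qquad\qquad\hat g=\Cal(\hat f,\mathcal C_2,i_*).
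\]
This classifier depends only on the data, $\delta$ and $\epsilon$.

\begin{theorem}\label{thm:adaptive}
Let $1/n\le\epsilon\le1/8$. For every distribution, $A(\hat g)\le\delta$ with probability at least $1-\epsilon$. Moreover, $\hat g$ is $(C\Phi,\epsilon)$-accurate
\begin{enumerate}
\item on $\PP_1$ and $\PP_2$, for every $\pi$, if $\rho\beta<D$ or if $\epsilon\le1/m+2/n$;
\item on $\PP_0$, if $\rho\beta<D$ or if $\pi=0$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:adaptive}.

\begin{remark}
Consider the setting of \eqref{eq:old}, namely $\PP_1$ with $\pi=0$ and $\epsilon=1/m+2/n$. Unless $\rho\beta=D=1$, the middle term of \eqref{eq:rate} is negligible, and Theorem~\ref{thm:adaptive} gives an excess risk of order
\[
n^{-\beta(1+\rho)/(2\beta+D)}+\sqrt{\log(\min\{m,n\})/(n+m)}.
\]
So adaptation costs nothing there. If $\rho\beta=D=1$, the middle term must be kept, and Theorem~\ref{thm:lower} shows that it is necessary. The same classifier remains minimax optimal if either the density assumption or the assumption $\pi=0$ is dropped. We do not know whether adaptation is free in the cases omitted from Theorem~\ref{thm:adaptive}.
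\end{remark}

\paragraph{Lower Bound.}
Each of the three terms of \eqref{eq:rate} is necessary, even when all parameters are known.

\begin{theorem}\label{thm:lower}
Suppose that $\mu_{\min}\le1/2$, that $\mu_{\max}\ge2$, and that $C_0$ exceeds a constant depending only on $\delta,D,L,\beta,\rho$. Then there is $c>0$ such that, on each of $\PP_0$, $\PP_1$ and $\PP_2$, no algorithm is $(c\Phi,\epsilon)$-accurate.
\end{theorem}

\begin{proofoutline}
For the first term, we replace the binary hypercube of \citet{at07} by groups of $J$ cubes. In each group, $\eta$ is below the threshold on one cube, above it on another, and equal to it on the rest. The budget is just enough to cover the region below the threshold. Abstaining on a flat cube causes no regret by itself, but it uses budget. The learner must therefore locate one cube out of $J$, which requires information of order $\log J$, as in sparse variable selection \citep{bnst18}. The mass $\pi$ allows $\log J$ to be of order $\ell_n$. The other two terms come from two-point arguments. See Appendix~\ref{app:lower}.
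\end{proofoutline}

\begin{remark}
Let $\rho>0$. On $\PP_1$, the factor $\ell_n$ stays bounded exactly when $\pi=O(n^{-\rho\beta/(2\beta+D)})$, and it has order $\log n$ for every fixed $\pi>0$. On $\PP_0$, the rate does not depend on $\pi$. Its first term is polynomially larger than the lower bound that \citet{sgj19a,sgj19b} give for that class.
\end{remark}

\section{Abstention Constraint in Expectation}\label{sec:average}

The last term of \eqref{eq:rate} arises because some budget must be left unused to make violations unlikely. We now require only $\E A(\hat g)\le\delta$, where the expectation is over the training data. Let $I$ be an independent random rounding of $\delta(N+1)$ to a neighbouring integer, with $\E I=\delta(N+1)$.

\begin{theorem}\label{thm:average}
The classifier $\bar g=\Cal(f_{k_*},\mathcal C_2,I)$ has $\E A(\bar g)=\delta$ for every distribution. On $\PP_2$ it satisfies
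\[
\E R(\bar g)-R^*\le C\Big(t_n^{1+\rho}+(n+m)^{-(1+\beta)/2}\Big).
\]
Under the conditions of Theorem~\ref{thm:lower}, every algorithm with $\E A(\hat g)\le\delta$ throughout $\PP_2$ satisfies the reverse inequality, with $c$ in place of $C$, for some distribution in $\PP_2$.
\end{theorem}

The proof is in Appendix~\ref{app:average}.

\begin{remark}
If $2\beta+D\ge2$, the first term dominates for every $m$, so unlabelled samples do not improve the rate. For example, take $D=\beta=\rho=1$ and $m=\pi=0$. The rate is then $n^{-2/3}$, compared with $n^{-1/2}$ in Theorem~\ref{thm:lower} for fixed $\epsilon$. Threshold terms smaller than $n^{-1/2}$ also appear in \citet{cdh21} and \citet{zcd24}, under additional regularity assumptions. Here the required regularity of the quantiles follows from (A.2)--(A.4).
\end{remark}

\appendix

\section{Deferred Proof from Section~\ref{sec:bayes}}\label{app:compare}

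\begin{proof}[Proof of Proposition~\ref{prop:compare}]
Write $g=g_{f,v}$, $\zeta=|v-\delta|$ and $\omega=|\gamma_v-\gamma|$. Let $F$ be the set on which $g$ has positive regret, and let $q=P(F)$. We modify $g$ in three stages. The law of $W$ has no atoms, so subsets of prescribed probability can be chosen.
\begin{enumerate}
\item On $F$, switch to an action of zero regret. The classifier now abstains on $\{s<\gamma\}$ and predicts on $\{s>\gamma\}$. Its abstention rate is within $q+\zeta$ of $\delta$.
\item Make the rate equal to $\delta$ by switching to $\Delta$, or to the more likely label, on a subset of $\{d=0\}$ of probability at most $q+\zeta$. This is possible by \eqref{eq:quantile}, and the regret remains zero.
\item If $v>\delta$, switch to $\Delta$ on a set of predicted points with $\gamma\le s\le\gamma_v$ that has probability $\zeta$. If $v<\delta$, switch to the more likely label on a set of abstained points with $\gamma_v\le s\le\gamma$ that has probability $\zeta$. These sets exist by \eqref{eq:quantile}. On them, the new regret equals $d$ and is at most $\omega$.
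\end{enumerate}
Call the result $g'$ and put $B=\{g\ne g'\}$. The regret of $g$ is at least $d$ on $F$, so
\[
A(g')=v,\qquad\Ex(g')\le\zeta\omega,\qquad P(B)\le2q+2\zeta,\qquad\E[d\,\indi_B]\le\Ex(g)+\zeta\omega .
\]
Let $R_f$ be the risk computed with $f$ in place of $\eta$. Applying \eqref{eq:lagrange} to the regression function $f$ and the budget $v$ gives $R_f(g)\le R_f(g')$. The integrands of $R$ and $R_f$ differ by at most $|f-\eta|$, and $g=g'$ outside $B$. Since $A(g)=A(g')$,
\[
\Ex(g)-\Ex(g')=R(g)-R(g')\le2\,\E\big[|f-\eta|\,\indi_B\big]\le2\Psi_\tau(f)+2\tau P(B)+\tfrac14\E[d\,\indi_B].
\]
By \eqref{eq:margin}, $q\le C_0(16\tau)^\rho+\Ex(g)/(16\tau)$. Substituting these bounds yields
\[
\tfrac12\Ex(g)\le2\Psi_\tau(f)+4\tau C_0(16\tau)^\rho+4\tau\zeta+\tfrac54\zeta\omega,
\]
which implies the claim.
\end{proof}

\section{Deferred Proofs from Section~\ref{sec:plugin}}

We use Bernstein's inequality in the following form. Let $\bar Z$ be the mean of $M$ independent copies of $Z$, where $|Z|\le1$ and $\E Z^2\le q$. Then each of $\pm(\bar Z-\E Z)$ exceeds $\sqrt{2qy/M}+y/M$ with probability at most $e^{-y}$.

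\subsection{Proof of Proposition~\ref{prop:hist}}\label{app:hist}

Let $Q_j$ range over the cubes of grid $k_*$ with $p_j=P_X(Q_j)>0$. Let $M_j$ be the number of points of $S_1$ in $Q_j$, and let $\xi_j$ be the absolute difference between the value of $f_{k_*}$ on $Q_j$ and $\E[\eta\mid X\in Q_j]$. Given the counts, the variables $\xi_j\in[0,1]$ are independent, and Hoeffding's inequality bounds the probability of $\{\xi_j>u\}$ by $2e^{-2M_ju^2}$. This bound is trivially true when $M_j=0$.

The oscillation of $\eta$ on a cube is at most $L(2\sqrt D)^\beta t_n$, which is at most $\tau/2$ if $C_1$ is large. Hence
\[
\Psi_\tau(f_{k_*})\le\sum_j\phi_j(\xi_j),\qquad\text{where}\quad\phi_j(u)=\int_{Q_j}(u-\tau/2-d/8)_+\,dP_X .
\]
Put $\theta=n_1\tau/2$. Since $(u-\tau/2)_+\le u^2/(2\tau)$, we have $\theta\phi_j(u)\le n_1p_ju^2/4$. Also, for almost every $u$,
\[
0\le\phi_j'(u)\le\indi_{\{u>\tau/2\}}\,P_X\big(Q_j\cap\{d\le8u\}\big).
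\]
Integrating the tail bound gives
\[
\E\big[e^{\theta\phi_j(\xi_j)}\mid\text{counts}\big]\le H_j(M_j):=1+2\theta\int_0^1\phi_j'(u)\,e^{n_1p_ju^2/4}\,e^{-2M_ju^2}\,du .
\]
Multinomial counts are negatively associated. Thus $\E\prod_jH_j(M_j)\le\prod_j\E H_j(M_j)$ whenever the $H_j$ are nonnegative and nonincreasing \citep{jp83}, as they are here. For $0\le u\le1$,
\[
\E e^{-2M_ju^2}\le\exp\big(-n_1p_j(1-e^{-2u^2})\big)\le e^{-n_1p_ju^2/2}.
\]
It follows that $\log\E e^{\theta\Psi_\tau(f_{k_*})}\le n_1\tau\,\mathcal I$, where
\[
\mathcal I=\int_{\tau/2}^\infty\sum_jP_X\big(Q_j\cap\{d\le8u\}\big)\,e^{-n_1p_ju^2/4}\,du .
\]
It remains to show that $\mathcal I\le C\tau^{1+\rho}$.

On $\PP_0$, use $p_je^{-n_1p_ju^2/4}\le4/(n_1u^2)$ and $k_*^D\le t_n^{-D/\beta}=nt_n^{2+\rho}$. These give
\[
\mathcal I\le\frac{8k_*^D}{n_1\tau}\le\frac{Ct_n^{2+\rho}}{\tau}\le C\tau^{1+\rho}.
\]

On $\PP_1$ and $\PP_2$, we have $p_j\ge\mu_{\min}t_n^{D/\beta}=\mu_{\min}\ell_n/(nt_n^2)$. So $n_1p_j/4\ge4\ell_n/\tau^2$ if $C_1$ is large. Substituting $u=\tau z/2$ and using (A.1) and $\ell_n\ge1$, we get
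\[
\mathcal I\le\frac\tau2\int_1^\infty\big(\pi+C_0(4\tau z)^\rho\big)e^{-\ell_nz^2}\,dz\le\tau\pi e^{-\ell_n}+C\tau^{1+\rho}.
\]
By the definition of $\ell_n$, we have $\pi e^{-\ell_n}\le n^{-\rho\beta/(2\beta+D)}\le\tau^\rho$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\begin{lemma}\label{lem:cal}
Let $f$ be independent of $\mathcal C_2$, and let $g=\Cal(f,\mathcal C_2,i_*)$. For every distribution, with probability at least $1-2e^{-\kappa}$,
\[
A(g)\le\delta\qquad\text{and}\qquad R(g)-R^*\le\Ex(g_{f,\delta})+4\sqrt{\delta\kappa/N}.
\]
\end{lemma}

\begin{proof}
Let $V$ be as in \eqref{eq:cal} and put $v=\delta-4\sqrt{\delta\kappa/N}$. By \eqref{eq:lagrange}, it suffices to show that $v\le V\le\delta$ with the stated probability. Chernoff's bound gives
\[
\Pr(V>\delta)\le\Pr\big(\mathrm{Bin}(N,\delta)<N\delta-\sqrt{2N\delta\kappa}\big)\le e^{-\kappa}.
\]
If $v\le0$, nothing more is needed. Otherwise $\kappa<\sqrt{N\delta\kappa}/4$, so $Nv+\sqrt{2N\delta\kappa}+\kappa<i_*$. Bernstein's inequality then gives $\Pr(V\le v)=\Pr(\mathrm{Bin}(N,v)\ge i_*)\le e^{-\kappa}$.
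\end{proof}

Take $\tau=\max\{C_1t_n,(\kappa/n_1)^{1/(2+\rho)}\}$. By Proposition~\ref{prop:hist} and Markov's inequality, with probability at least $1-e^{-\kappa}$,
\[
\Psi_\tau(f_{k_*})\le C\tau^{1+\rho}+2\kappa/(n_1\tau)\le C\tau^{1+\rho}.
\]
On this event, Proposition~\ref{prop:compare} with $v=\delta$ gives
\begin{equation}\label{eq:oracle}
\Ex(g_{f_{k_*},\delta})\le C\tau^{1+\rho}\le C\Phi .
\end{equation}
Lemma~\ref{lem:cal} completes the proof, since $N\ge c(n+m)$ and $\kappa\le3\log(1/\epsilon)$. \qed

\subsection{Proof of Theorem~\ref{thm:adaptive}}\label{app:adaptive}

The bound on $A(\hat g)$ follows from Lemma~\ref{lem:cal}. For the risk bound we may assume that $n$ exceeds a large constant, since otherwise $C\Phi\ge1$ for a suitable $C$. As $\epsilon\ge1/n$, the quantity $\Lambda$ has order $\log n$, and $\alpha\le C\log n/n\le1$. For $k\in\K_0$, write $g_k=g_{f_k,\delta}$ and $E_k=\Ex(g_k)=R(g_k)-R^*$.

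\begin{lemma}\label{lem:lepski}
On $\PP_1$, with probability at least $1-2e^{-\kappa}$, we have $E_0\le C(\log n/n)^{\beta(1+\rho)/(2\beta+D)}$.
\end{lemma}

\begin{proof}
Let $\bar k$ be the smallest power of two such that $L(\sqrt D/\bar k)^\beta\le\sqrt{\Lambda\bar k^D/n_1}$. It has order $(n/\log n)^{1/(2\beta+D)}$, so $\bar k\in\K$.

All the grids together contain at most $2n^D$ cubes. By Hoeffding's inequality, outside an event of probability $4n^De^{-2\Lambda}\le e^{-\kappa}$, every $f_k(x)$ is within $e_k(x)$ of the mean of $\eta$ on its cube. For $k\ge\bar k$, the oscillation of $\eta$ on the cube is also at most $e_k(x)$, so $\eta(x)\in I_k(x)$. Consequently $f_0(x)\in I_{\bar k}(x)$, and $|f_0(x)-\eta(x)|\le4e_{\bar k}(x)$.

By Chernoff's bound, every cube of grid $\bar k$ contains at least $n_1\mu_{\min}\bar k^{-D}/2$ points, outside an event of probability $n^D\exp(-n_1\mu_{\min}\bar k^{-D}/8)\le e^{-\kappa}$. Then $\|f_0-\eta\|_\infty\le\tau:=C(\log n/n)^{\beta/(2\beta+D)}$. Thus $\Psi_\tau(f_0)=0$, and Proposition~\ref{prop:compare} gives the claim.
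\end{proof}

The next lemma compares all candidates with one reference classifier. The calibration error of the reference is common to all of them, so it requires no union bound.

\begin{lemma}\label{lem:reference}
Condition on $S_1$, and fix a classifier $g^\circ$ with $A(g^\circ)=\delta$. Put
\[
q_k=P(g_k\ne g^\circ),\qquad z_k=\sqrt{q_k\alpha}+\alpha+\sqrt{\kappa/N}.
\]
With probability at least $1-8e^{-\kappa}$, for all $k\in\K_0$,
\[
P(\tilde g_k\ne g_k)\le5z_k,\qquad\big|\hat R(\tilde g_k)-\hat R(g^\circ)-R(g_k)+R(g^\circ)\big|\le10z_k .
\]
\end{lemma}

\begin{proof}
Let $F_k(v)$ be the fraction of $\mathcal C_1$ on which $T_{f_k}\le v$. For $v\in\{\delta\pm5z_k\}\cap[0,1]$, write
\[
\indi_{\{T_{f_k}\le v\}}=\indi_{\{g^\circ=\Delta\}}+\big(\indi_{\{T_{f_k}\le v\}}-\indi_{\{g^\circ=\Delta\}}\big).
\]
Apply Hoeffding's inequality once to the first term. The second term has second moment at most $q_k+5z_k$; apply Bernstein's inequality to it with $y=n_1\alpha$. Since $N\ge n_1$ and $\alpha\le z_k$, outside an event of probability $6e^{-\kappa}$ we obtain, for all these $k$ and $v$,
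\[
|F_k(v)-v|\le\sqrt{\kappa/(2N)}+\sqrt{2(q_k+5z_k)\alpha}+\alpha\le(\sqrt2+\sqrt{10})z_k<5z_k .
\]
By \eqref{eq:cal}, $\tilde g_k=g_{f_k,V_k}$, where $V_k\le v$ if and only if $F_k(v)\ge\delta$. Hence $|V_k-\delta|\le5z_k$, which is the first claim.

On this event, $P(\tilde g_k\ne g^\circ)\le q_k+5z_k$. Condition on $\mathcal C_1$ and apply Bernstein's inequality on $S_2$. Outside an event of probability $2e^{-\kappa}$, each difference $\hat R(\tilde g_k)-\hat R(g^\circ)$ is within $5z_k$ of its mean. Finally, $|R(\tilde g_k)-R(g_k)|\le5z_k$.
\end{proof}

\paragraph{The hold-out choice.}
Apply Lemma~\ref{lem:reference} with $g^\circ=g^*$, and denote the resulting quantities by $q_k^*,z_k^*$. Put
\[
\omega=\alpha^{\frac{1+\rho}{2+\rho}}+\sqrt{\pi\alpha}+\sqrt{\kappa/N}.
\]
Inequality \eqref{eq:margin} with $t=\alpha^{1/(2+\rho)}$ gives
\begin{equation}\label{eq:zstar}
z_k^*\le C\omega+\sqrt{E_k\,\omega}\qquad(k\in\K_0).
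\end{equation}
By the definition of $\hat k$, we have $E_{\hat k}\le E_{k_*}+10z^*_{k_*}+10z^*_{\hat k}$. Together with \eqref{eq:zstar}, this implies $E_{\hat k}\le C(E_{k_*}+\omega)$.

\paragraph{The test against the fallback.}
Apply Lemma~\ref{lem:reference} again with $g^\circ=g_0$, now writing $q_k,z_k$. Then $z_0=\alpha+\sqrt{\kappa/N}\le z_k$, and
\begin{equation}\label{eq:pair}
\big|\hat R(\tilde g_k)-\hat R(\tilde g_0)-(E_k-E_0)\big|\le10z_k+10z_0 .
\end{equation}
The probability $\tilde q_k=P(\tilde g_k\ne\tilde g_0)$ is within $10z_k$ of $q_k$. By Bernstein's inequality, $|\hat q_k-\tilde q_k|\le\tilde q_k/2+2\alpha$ for all $k$, outside an event of probability $2e^{-\kappa}$. Thus $q_k\le2\hat q_k+14z_k$ and $\hat q_k\le\frac32q_k+17z_k$. Using $\sqrt{14z_k\alpha}\le z_k/2+7\alpha$, we deduce that
\begin{equation}\label{eq:qhat}
z_k\le3\sqrt{\hat q_k\alpha}+16z_0,\qquad\sqrt{\hat q_k\alpha}\le5z_k .
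\end{equation}
If the test selects $f_{\hat k}$, then \eqref{eq:pair} and \eqref{eq:qhat} give $E_{\hat k}\le E_0+170z_0$. If it selects $f_0$, they give $E_0\le E_{\hat k}+170z_{\hat k}$. In the latter case, $q_{\hat k}\le q^*_{\hat k}+q_0^*$ implies $z_{\hat k}\le z^*_{\hat k}+z_0^*$, so \eqref{eq:zstar} yields $E_0\le C(E_{\hat k}+\omega)$. In both cases,
\begin{equation}\label{eq:both}
\Ex(g_{\hat f,\delta})\le C\min\Big\{E_{k_*}+\omega,\ \ E_0+\alpha+\sqrt{\kappa/N}\Big\}.
\end{equation}

\paragraph{Conclusion.}
The exceptional events above, together with those of \eqref{eq:oracle} and Lemmas~\ref{lem:cal} and~\ref{lem:lepski}, have total probability at most $23e^{-\kappa}\le\epsilon$. By Lemma~\ref{lem:cal}, it suffices to bound one entry of the minimum in \eqref{eq:both} by $C\Phi$. We already know that $E_{k_*}\le C\Phi$ and $\sqrt{\kappa/N}\le C\Phi$.
\begin{itemize}
\item \emph{The class $\PP_0$.} Here $t_n^{1+\rho}=n^{-(1+\rho)/(2+\rho+D/\beta)}$. The exponent $(1+\rho)/(2+\rho+D/\beta)$ is less than $(1+\rho)/(2+\rho)$, and it is less than $1/2$ if $\rho\beta<D$. So $\omega\le C\Phi$ if $\pi=0$ or $\rho\beta<D$.
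\item \emph{The class $\PP_1$ with $\rho\beta<D$.} Put $t=n^{-\beta/(2\beta+D)}\le t_n$ and $\chi=(D-\rho\beta)/(4\beta+2D)>0$. Then $nt^{2+\rho}=n^{2\chi}$, so $\alpha\le Ct^{2+\rho}n^{-\chi}$. If $\pi\le t^\rho n^\chi$, it follows that $\omega\le C\Phi$. Otherwise $\ell_n\ge\chi\log n$, and Lemma~\ref{lem:lepski} gives $E_0+\alpha\le Ct_n^{1+\rho}$.
\item \emph{The class $\PP_1$ with $\rho\beta=D=1$.} Lemma~\ref{lem:lepski} gives $E_0+\alpha\le C(\log n/n)^{(1+\rho)/(2+\rho)}$, and this exponent exceeds $1/2$. If $m\le n$, the bound is absorbed by the last term of $\Phi$. If $m>n$, then $\epsilon\le3/n$, and it is absorbed by the middle term.
\end{itemize}
Since $\PP_2\subset\PP_1$, the proof is complete. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

It suffices to treat $\PP_0$ and $\PP_2$, and to treat the three terms of $\Phi$ separately. Put $c_0=\min\{\delta,1-\delta\}/10$ and $b=\min\{L/2,1/8\}$.

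We will use the following consequence of the Bretagnolle--Huber inequality \citep[Lemma~2.6]{tsybakov09}. If two laws give probability at least $1-\epsilon$ to two disjoint events, one to each, then their Kullback--Leibler divergence satisfies
\begin{equation}\label{eq:bh}
\mathrm{KL}\ge\log\frac1{4\epsilon}\ge\frac13\log\frac1\epsilon .
\end{equation}

\paragraph{A family of distributions.}
Let $h\le c_0$ be the reciprocal of an integer. Choose numbers $a,q,\nu$ and an integer $J$ as follows:
\[
\begin{array}{llll}
\text{for }\PP_2:&a=q=h\lceil c_0h^{\rho\beta-1}\rceil,&\nu=0,&2\le J\le2+c_0\pi/q;\\[2pt]
\text{for }\PP_0:&a=h\lceil c_0/h\rceil,\quad q=c_0h^{\rho\beta},\ &\nu=\rho\beta,\ &J=2.
\end{array}
\]
In both cases,
\begin{equation}\label{eq:params}
c_0h^{\rho\beta}\le q\le2h^{\rho\beta},\qquad h^{1+\nu}\le q\le a,\qquad Ja\le5c_0,\qquad1+\nu\ge\rho\beta .
\end{equation}
Cut the slab $\{\delta-a\le x_1\le\delta+(J-1)a\}$ into cubes of side $h$. Arrange them in $G=ah^{-D}$ groups, each consisting of $J$ cubes indexed by $\mathbb Z_J$. The rest of $\X$ consists of a left piece and a right piece, each of width at least $5c_0$. Outside the slab, let $\varrho(x)$ be the distance from $x$ to the slab. Inside a cube, let it be the distance to the boundary of that cube.

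The marginal gives mass $\delta-q$ to the left piece, $q/G$ to each cube, and the remainder to the right piece. Within each piece or cube, its density is proportional to $\varrho^\nu$. For $\PP_2$ this is the uniform distribution.

For $\sigma\in\mathbb Z_J^G$, let $\eta_\sigma=3/4+\psi_\sigma$, where
\[
\psi_\sigma=\begin{cases}-b\varrho^\beta&\text{on the left piece and on cube $\sigma_i$ of each group $i$},\\ +b\varrho^\beta&\text{on the right piece and on cube $\sigma_i+1$ of each group $i$},\\ 0&\text{elsewhere.}\end{cases}
\]
This function is $(b,\beta)$-H\"older on each piece or cube and vanishes on their common boundaries. So (A.2) holds with constant $2b\le L$. Since $P(\psi_\sigma<0)=\delta$ and $P(0<\psi_\sigma\le t)>0$ for all $t>0$, we have $\gamma=1/4$ and $d=|\psi_\sigma|$. Moreover $P(d=0)=(J-2)q\le\pi$. For $0<z\le1$,
\begin{equation}\label{eq:layer}
P(0<d\le bz^\beta)\le C\big(z^{1+\nu}+q\min\{1,z/h\}^{1+\nu}\big),
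\end{equation}
with $C$ depending only on $\delta,D,\nu$. By \eqref{eq:params}, the right side is at most $3Cz^{\rho\beta}$. The other level, $1/4$, is at distance more than $b$ from the range of $\eta_\sigma$. Hence (A.1) holds when $C_0$ is large enough.

\paragraph{Reduction to estimating $\sigma$.}
Let $B_\sigma=\{\psi_\sigma<0\}\times[0,1]$, and let $B=\{g=\Delta\}$ for a classifier $g$. Then
\[
P(B\triangle B_\sigma)=2P(B_\sigma\setminus B)+A(g)-\delta .
\]
On $B_\sigma\setminus B$ the regret is at least $d>0$. Take $z$ in \eqref{eq:layer} to be a small constant multiple of $h$, so that, by \eqref{eq:params}, the right side is at most $q/32$. This gives
\begin{equation}\label{eq:reduction}
P(B\triangle B_\sigma)\le q/16+Ch^{-\beta}\Ex(g)+A(g)-\delta .
\end{equation}
By \eqref{eq:lagrange}, there is $c_2>0$ such that $A(g)\le\delta$ and $R(g)-R^*\le c_2qh^\beta$ together imply $P(B\triangle B_\sigma)\le q/8$.

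Let $H(\sigma,\sigma')$ be the fraction of coordinates in which $\sigma$ and $\sigma'$ differ. Then $P(B_\sigma\triangle B_{\sigma'})=2qH(\sigma,\sigma')$. If $\hat\sigma$ minimizes $P(B\triangle B_{\sigma'})$ over $\sigma'$, the triangle inequality gives
\begin{equation}\label{eq:hamming}
H(\hat\sigma,\sigma)\le P(B\triangle B_\sigma)/q .
\end{equation}
All the $\eta_\sigma$ take values in $[5/8,7/8]$, and any two differ by at most $h^\beta/4$. So at any point, the divergence between the two label distributions is at most $h^{2\beta}$. The marginal does not depend on $\sigma$.

\paragraph{The first term.}
Suppose an algorithm is $(c_2qh^\beta,\epsilon)$-accurate. Then $\E H(\hat\sigma,\sigma)\le1/8+\epsilon\le1/4$ for every $\sigma$. Under the uniform prior on $\sigma$, some coordinate $\sigma_i$ is therefore estimated with error probability at most $1/4$. By Fano's inequality, the mutual information between $\sigma_i$ and the data is at least
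\[
\log J-0.563-\tfrac14\log(J-1)\ge\tfrac16\log J ,
\]
where $0.563$ bounds the binary entropy of $1/4$. On the other hand, changing $\sigma_i$ affects at most four cubes. By convexity of the divergence, the mutual information is at most $4n(q/G)h^{2\beta}$. Thus
\begin{equation}\label{eq:fano}
24\,n\,(q/a)\,h^{2\beta+D}\ge\log J .
\end{equation}
Take $h=1/\lceil c_1^{-1}t_n^{-1/\beta}\rceil$ with a constant $c_1\le c_0$.

For $\PP_0$, we have $q/a\le h^{\rho\beta}$. The left side of \eqref{eq:fano} is then at most $24c_1$, which is a contradiction for small $c_1$.

For $\PP_2$, take $J=2+\lfloor c_0\pi/q\rfloor$. The left side of \eqref{eq:fano} is at most $24c_1\ell_n$. Since $q\le2t_n^\rho\le2\ell_nn^{-\rho\beta/(2\beta+D)}$, the definition of $\ell_n$ gives
\[
J\ge\max\Big\{2,\ \frac{c_0(e^{\ell_n}-e)}{2\ell_n}\Big\}.
\]
Hence $\log J\ge c\,\ell_n$, with $c$ depending only on $c_0$. This again contradicts \eqref{eq:fano} for small $c_1$.

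In both cases $qh^\beta\ge c\,t_n^{1+\rho}$, which proves the bound for the first term.

\paragraph{The second term.}
Take $J=2$ and the two constant vectors $\sigma,\sigma'$. Since $P(B_\sigma\triangle B_{\sigma'})=2q$, no feasible classifier has excess risk at most $c_2qh^\beta$ under both. The divergence between the two laws of the data is at most $2nqh^{2\beta}\le4nh^{\beta(2+\rho)}$. Take
\[
h=1\Big/\Big\lceil c_1^{-1}\big(n/\log(1/\epsilon)\big)^{1/(\beta(2+\rho))}\Big\rceil ,
\]
which is at most $c_1$ because $\epsilon\ge e^{-n}$. For small $c_1$, a $(c_2qh^\beta,\epsilon)$-accurate algorithm would contradict \eqref{eq:bh}. Finally, $qh^\beta\ge c\,(\log(1/\epsilon)/n)^{(1+\rho)/(2+\rho)}$.

\paragraph{The third term.}
First let $\rho\beta\le1$. For $0<\zeta\le c_0$, put $u_0=\delta$, $u_1=\delta-\zeta$ and
\[
\eta(x)=\tfrac34+\psi(x_1),\qquad\psi(z)=\frac b2\sum_{i=0}^1\sgn(z-u_i)\,|z-u_i|^\beta .
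\]
The function $\psi$ is strictly increasing and $(2b,\beta)$-H\"older, and $|\psi|\le b$. Let $P_0$ and $P_1$ both have regression function $\eta$. The marginal of $P_0$ is uniform. That of $P_1$ has density $\mu=1+\zeta/u_1$ on $\{x_1\le u_1\}$ and $\mu=1-\zeta/(1-u_1)$ elsewhere. Thus $|\mu-1|\le\zeta/(9c_0)\le1/9$.

We have $P_i(X_1\le u_i)=\delta$, where $X_1$ is the first coordinate of $X$. So under $P_i$,
\begin{equation}\label{eq:twopoint}
\gamma=\tfrac14+\psi(u_i)\in[\tfrac18,\tfrac38],\qquad d(x)\ge\tfrac b2|x_1-u_i|^\beta .
\end{equation}
The level $1/2-\gamma$ is at distance at least $1/4$ from the range of $\eta$. Hence, for large $C_0$, both distributions lie in $\PP_2\subset\PP_0$, with no mass at the threshold. Bounding by the $\chi^2$ divergence, the divergence of the data under $P_1$ from the data under $P_0$ is at most $(n+m)\zeta^2/(9c_0)^2$.

Suppose $g$ is feasible under both distributions and has excess risk at most $c_3\zeta$ under $P_0$. Let $B=\{g=\Delta\}$ and $B_0=\{x_1<u_0\}\times[0,1]$. By \eqref{eq:lagrange} and \eqref{eq:twopoint}, for every $z>0$,
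\[
P_0(B\triangle B_0)\le2z+2c_3\zeta/(bz^\beta).
\]
This is at most $c_0$ when $z=c_0/4$ and $c_3$ is small. Also $P_1(B_0)-P_0(B_0)=\zeta-\zeta^2/(1-u_1)\ge0.9\zeta$. Therefore
\[
P_1(B)-P_0(B)\ge0.9\zeta-c_0\|\mu-1\|_\infty\ge\zeta/2 .
\]
Since $P_1(B)\le\delta$, we get $P_0(B)\le\delta-\zeta/2$. By \eqref{eq:lagrange}, the excess risk under $P_0$ is then at least $\zeta/16$. So no such $g$ exists if also $c_3<1/16$. Take $\zeta=c_0\sqrt{\log(1/\epsilon)/(n+m)}\le c_0$. Then \eqref{eq:bh} rules out a $(c_3\zeta,\epsilon)$-accurate algorithm.

For $\PP_0$ with $\rho\beta>1$, carry out the same construction with the exponent $1/\rho$ in place of $\beta$. Then transform the first input coordinate by the strictly increasing map $z\mapsto1/2+\psi(z)/(2b)\in[0,1]$. The map is the same under both distributions, so (A.1) and the testing argument are unaffected. The regression function becomes $3/4+2b(x_1-1/2)$, which satisfies (A.2). \qed

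\section{Deferred Proofs from Section~\ref{sec:average}}\label{app:average}

\subsection{Regularity of the Quantiles}

\begin{lemma}\label{lem:geometry}
\emph{(i)} If (A.1)--(A.3) hold and $\eta$ is not constant, then $\rho\beta\le1$.
\emph{(ii)} If (A.2)--(A.4) hold, then $|\gamma_v-\gamma|\le C|v-\delta|^\beta$ for all $v\in[0,1]$.
\end{lemma}

\begin{proof}
We first show that, for $t<t'$ and $z=((t'-t)/L)^{1/\beta}$,
\begin{equation}\label{eq:iso}
\vol(t<s<t')\ge\frac{2z}{\sqrt D}\,\vol(s\le t)\,\vol(s\ge t').
\end{equation}
We may assume that both sets on the right are nonempty. By (A.2), they are at distance at least $z$. So the $(1/z)$-Lipschitz function $\phi=\min\{1,\mathrm{dist}(\cdot,\{s\le t\})/z\}$ equals $0$ on the first and $1$ on the second. Its gradient vanishes almost everywhere on both. Changing one coordinate at a time gives
\[
2\vol(s\le t)\vol(s\ge t')\le\iint|\phi(x)-\phi(x')|\,dx\,dx'\le\sum_{i=1}^D\int|\partial_i\phi|\le\frac{\sqrt D}z\vol(t<s<t'),
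\]
which is \eqref{eq:iso}.

(i) As $\eta$ is continuous and not constant, $s$ is not constant. So one of the relatively open sets $\{s<\gamma\}$ and $\{s>\gamma\}$ is nonempty. Both $\{s\le\gamma\}$ and $\{s\ge\gamma\}$ have positive probability by \eqref{eq:quantile}, and hence positive volume. Apply \eqref{eq:iso} to the pair $(\gamma-t,\gamma)$ or $(\gamma,\gamma+t)$, respectively. It shows that $P(0<d<t)/t^{1/\beta}$ stays bounded away from zero as $t\to0$. By (A.1), $\rho\le1/\beta$.

(ii) For $v<v'$, apply \eqref{eq:iso} to $(\gamma_v,\gamma_{v'})$ and use \eqref{eq:quantile}. This gives
\[
\frac{v'-v}{\mu_{\min}}\ge\frac2{\sqrt D}\Big(\frac{\gamma_{v'}-\gamma_v}L\Big)^{1/\beta}\frac{v(1-v')}{\mu_{\max}^2},
\]
which is trivial if $\gamma_v=\gamma_{v'}$. The claim follows when $|v-\delta|\le\min\{\delta,1-\delta\}/2$. For the other values of $v$, use $|\gamma_v-\gamma|\le1/2$.
\end{proof}

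\subsection{Proof of Theorem~\ref{thm:average}}

\paragraph{Upper bound.}
By \eqref{eq:cal}, $\bar g=g_{f_{k_*},V}$. Given $I$, the variable $V$ has mean $I/(N+1)$ and variance at most $1/(4(N+2))$. Hence $\E A(\bar g)=\E V=\delta$ and $\E(V-\delta)^2\le1/N$. By \eqref{eq:lagrange}, $\E R(\bar g)-R^*=\E\,\Ex(\bar g)$.

Take $\tau=C_1t_n$. Proposition~\ref{prop:hist} and Jensen's inequality give $\E\Psi_\tau(f_{k_*})\le Ct_n^{1+\rho}$. Proposition~\ref{prop:compare} and Lemma~\ref{lem:geometry}(ii) then give
\[
\E\,\Ex(\bar g)\le C\big(t_n^{1+\rho}+t_nN^{-1/2}+N^{-(1+\beta)/2}\big).
\]
By Young's inequality, $t_nN^{-1/2}\le t_n^{1+1/\beta}+N^{-(1+\beta)/2}$. Since $\rho\le1/\beta$ and $t_n\le1$, the upper bound follows.

\paragraph{Lower bound.}
If $\E A(\hat g)\le\delta$, then $\E R(\hat g)-R^*\ge\E\,\Ex(\hat g)$ by \eqref{eq:lagrange}.

Consider first the family for $\PP_2$ used for the first term in Appendix~\ref{app:lower}. Suppose $\E\,\Ex(\hat g)\le c_2qh^\beta$ for every $\sigma$. Taking expectations in \eqref{eq:reduction} and \eqref{eq:hamming} gives $\E H(\hat\sigma,\sigma)\le1/8$. This leads to \eqref{eq:fano} and to the same contradiction. So the expected excess risk is at least $c\,t_n^{1+\rho}$ for some $\sigma$.

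Next consider the pair $P_0,P_1$ with $\zeta=c_0(n+m)^{-1/2}$. Write $\Ex_i$ and $\E_i$ for the regret and the expectation under $P_i$. When $x_1$ lies in the middle third of $[u_1,u_0]$, the best action is $\Delta$ under $P_0$ and $1$ under $P_1$. By \eqref{eq:twopoint}, every action there has regret at least $(b/2)(\zeta/3)^\beta$ under one of the two. Both densities are at least $1/2$, so $\Ex_0(g)+\Ex_1(g)\ge c\,\zeta^{1+\beta}$ for every $g$.

The divergence between the two laws of the data is at most $1/81$, so their total variation distance is at most $1/2$ by Pinsker's inequality. Hence $\E_0\Ex_0(\hat g)+\E_1\Ex_1(\hat g)\ge c\,\zeta^{1+\beta}/2$, which has order $(n+m)^{-(1+\beta)/2}$. \qed

\end{document}
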